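# Regeneration times and bounds on the higher eigenvalues of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minorisation condition $P(x,\cdot)\ge\varepsilon\varphi(\cdot)$ on a set $C$, with $0<\varepsilon<1$, and a geometric drift condition towards $C$ give a regeneration time $T$. Its tail decays at least at the Roberts–Tweedie rate $\beta_{RT}=(1-\varepsilon)^{-1/\eta}$, where $\eta$ is explicit. A non-reversible chain may converge far more slowly. We ask how many eigenvalues of $P$, on a weighted supremum space, can lie outside the circle of radius $1/\beta_{RT}$, and how far outside. With no further assumptions we show that, for $k\ge\eta$, the product of the $k$ largest has modulus at most $\beta_{RT}^{-(k-\sqrt{k\eta})}$. Hence, for $0<\theta\le1$, at most $\eta/\theta^2$ eigenvalues have modulus $\beta_{RT}^{-(1-\theta)}$ or more. Unlike the counts supplied by general perturbation theory, this one stays bounded as $\varepsilon\to0$. When $1/\theta$ is an integer it is asymptotically attained by finite chains, so its constant cannot be improved. The proof rests on a weighted square-sum bound for the law of $T$.

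*Keywords:* Regeneration times; Drift conditions; Small sets; Non-reversible chains; Eigenvalue bounds; Jensen's formula

## 1. Introduction

Drift and minorisation conditions have been used extensively to bound the convergence rate of a Markov chain, and so in effect its second eigenvalue (Meyn and Tweedie, 1994; Rosenthal, 1995; Roberts and Tweedie, 1999; Baxendale, 2005). This paper concerns what the same conditions say about the $k$th eigenvalue.

Let $P$ be a Markov kernel on a measurable space $\mathsf X$. We assume that for some set $C$, some probability measure $\varphi$ and some $0<\varepsilon<1$,

$$P(x,\cdot)\ge\varepsilon\varphi(\cdot),\qquad x\in C. \tag{1}$$

From $x\in C$ the chain can then be moved according to $\varphi$ with probability $\varepsilon$, and otherwise according to $R(x,\cdot)=[P(x,\cdot)-\varepsilon\varphi]/(1-\varepsilon)$ (Athreya and Ney, 1978; Nummelin, 1978). The regeneration time $T$ is the first $n\ge1$ at which $X_n$ is drawn from $\varphi$.

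The usual drift condition asks for a function $V:\mathsf X\to[1,\infty)$ and constants $0<\lambda<1$, $b<\infty$ with

$$PV\le\lambda V+b\mathbb 1_C. \tag{2}$$

We shall need only that, for some $J\ge1$,

$$PV\le\lambda V\ \text{ on }C^c,\qquad PV\le\lambda JV+\varepsilon\ \text{ on }C. \tag{3}$$

Eq. (2) implies Eq. (3) with

$$J=1+(b-\varepsilon)^+/\lambda. \tag{4}$$

When $PV$ is bounded on $C$ one may instead take $J=\max\{1,(\sup_CPV-\varepsilon)/\lambda\}$, which is the choice in Roberts and Tweedie (1999). Following their notation, put

$$J_\varepsilon=\frac J{1-\varepsilon},\qquad \eta=\frac{\log J_\varepsilon}{\log\lambda^{-1}},\qquad \beta_{RT}=(1-\varepsilon)^{-1/\eta}. \tag{5}$$

Roughly, $\eta$ is the longest average spacing between visits to $C$ that the drift condition permits. Eqs. (1) and (3) are our only standing assumptions. In particular we do not require aperiodicity or reversibility, or that $C$ be a level set of $V$.

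Roberts and Tweedie (1999) show that $T$ has a finite generating function below $\beta_{RT}$. To obtain a convergence rate they apply this to two copies of the chain, and their construction of a bivariate drift function fails unless $C$ is large. For strongly aperiodic reversible chains with non-negative spectrum, Baxendale (2005) shows that their one-chain value of $1/\beta_{RT}$ already bounds the convergence rate; see also Jerison (2019), and Qin and Hobert (2021) for its near optimality. For general chains this is false, since a nearly periodic chain can regenerate quickly and converge very slowly (Baxendale, 2005, Section 3.1).

It is then natural to ask how much of the spectrum can be slower than regeneration. Hervé and Ledoux (2014) bound the essential spectral radius under drift and minorisation. In the work closest to ours, Hervé and Ledoux (2024) identify the spectrum outside an explicit disc with the roots of a power series built from the residual kernel, and use this to characterise the second eigenvalue. Such eigenvalues can be counted using the general results of Demuth et al. (2015), but the resulting bounds grow like $1/\varepsilon$, and in applications $\varepsilon$ is often extremely small. We know of no earlier count under Eqs. (1) and (2) which avoids this factor.

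Write $\rho_1\ge\rho_2\ge\cdots$ for the moduli of the eigenvalues outside the circle of radius $1/\beta_{RT}$, on the weighted space specified in Section 3. Our main result is

$$\rho_1\rho_2\cdots\rho_k\le\beta_{RT}^{-(k-\sqrt{k\eta})},\qquad k\ge\eta.$$

Thus the $k$th mode decays with at least a fraction $1-\sqrt{\eta/k}$ of the regeneration exponent $\log\beta_{RT}$.

Section 2 gives the required estimate on $T$, and Section 3 deduces the eigenvalue bounds. In Section 4 we show that the term $\sqrt{\eta/k}$ cannot be reduced by any constant factor. Section 5 gives a consequence for total variation convergence and an extension to several small sets.

## 2. A square-sum bound on the regeneration time

Since $PV\ge\inf V$, Eq. (3) gives $V\ge\lambda^{-1}\inf V$ off $C$, and so $\inf_CV=\inf V$. Dividing $V$ by this number preserves Eq. (3). We may therefore assume that $\inf_CV=1$.

Put $v=\varphi(V)$, which is finite by Eqs. (1) and (3), and let $c=\varepsilon(v-1)/(\lambda J)\ge0$. Then

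$$RV\le\lambda J_\varepsilon(V-c)\quad\text{on }C. \tag{6}$$

As $RV\ge1$, taking the infimum over $C$ gives

$$\lambda J_\varepsilon(1-c)\ge1. \tag{7}$$

In particular $c<1$, $\lambda J_\varepsilon\ge1$ and $\eta\ge1$.

We write

$$a=(1-\varepsilon)^{-1},\qquad \gamma=\frac{\log\beta_{RT}}{\log\lambda^{-1}},\qquad W=V^\gamma.$$

Then $J_\varepsilon^\gamma=\beta_{RT}^\eta=a$, and $0<\gamma\le1$ because $J\ge1$. Let $K=P-\varepsilon\mathbb 1_C\otimes\varphi$ be the kernel killed at regeneration. By Jensen's inequality, $KW\le\lambda^\gamma W$ off $C$, while $KW\le(1-\varepsilon)(\lambda J_\varepsilon)^\gamma W=\lambda^\gamma W$ on $C$. Hence

$$KW\le\beta_{RT}^{-1}W. \tag{8}$$

This is the Jensen step of Roberts and Tweedie (1999, Theorem 2.2) in operator form; compare Jerison (2019) and Hervé and Ledoux (2024). Define

$$f_n=\mathsf P_\varphi[T=n]=\varepsilon\,\varphi K^{n-1}\mathbb 1_C,\qquad H(w)=\sum_{n\ge1}f_nw^n.$$

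By Eq. (8), $H$ is analytic for $|w|<\beta_{RT}$ and $H(1)=1$.

Roberts and Tweedie bound the weighted sum $H(\beta)$. They also note, in proving their Theorem 4.1, that the hazard rate of $T$ is at most $\varepsilon$. The law of $T$ is therefore spread out, and its weighted square sum should be much smaller than $H(\beta)$. The next result makes this precise.

**Theorem 2.1.** *Under Eqs. (1) and (3), for every $0<u\le1$,*

$$\sum_{n\ge1}f_n^2\,\beta_{RT}^{(2-u)n}\le\Sigma(u):=\frac{(a-1)^2}{a^u-1}. \tag{9}$$

When $\eta$ is an integer, $\Sigma(u)$ is exactly the value of the sum for $\eta$ times a geometric$(\varepsilon)$ variable.

Fix $u$, write $\Sigma=\Sigma(u)$, and put $\kappa=(2-u)\gamma$ and $q=a^{-u}$. Then $0<\kappa<2$, $1-\varepsilon\le q<1$, and

$$q=(1-\varepsilon)^2J_\varepsilon^\kappa,\qquad \Sigma=\frac{\varepsilon^2J_\varepsilon^\kappa}{1-q}. \tag{10}$$

The main difficulty is that $v$ may be of order $1/\varepsilon$, which allows a long delay before the first visit to $C$. By Eq. (6), however, a large value of $v$ restricts the later excursions. The following deterministic lemma balances these two effects.

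**Lemma 2.2.** *Suppose that $U_0=v/\lambda$, and that $0\le g_j\le U_j$ and $U_{j+1}=U_j-cg_j$ for $j\ge0$. Then*

$$\varepsilon^2\sum_{j\ge0}q^jg_j^\kappa\le\Sigma.$$

**Proof.** For $s\ge1$ let $\Lambda=[1-q(1-c)^s]^{-1}$. The function $g\mapsto g^s+q\Lambda(U-cg)^s$ is convex on $[0,U]$, and is at most $\Lambda U^s$ at both endpoints. So $g_j^s+q\Lambda U_{j+1}^s\le\Lambda U_j^s$, and telescoping gives

$$\sum_jq^jg_j^s\le\frac{(v/\lambda)^s}{1-q(1-c)^s},\qquad s\ge1. \tag{11}$$

(a) Suppose that $\kappa\le1$. We have

$$\frac{qc}{1-q}\ge\frac{(1-\varepsilon)c}{\varepsilon}=\frac{v-1}{\lambda J_\varepsilon}.$$

Hence Eq. (11) with $s=1$ gives

$$(1-q)\sum_jq^jg_j\le\frac{v/\lambda}{1+qc/(1-q)}\le\frac{vJ_\varepsilon}{\lambda J_\varepsilon+v-1}\le J_\varepsilon.$$

By concavity, $(1-q)\sum_jq^jg_j^\kappa\le J_\varepsilon^\kappa$, and the result follows from Eq. (10).

(b) Suppose that $\kappa>1$. Put $\xi=v/\lambda$ and $\zeta=J_\varepsilon(1-c)$. By Eqs. (10) and (11) it suffices to show that

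$$\varepsilon^2\xi^\kappa+\Sigma\,(1-\varepsilon)^2\zeta^\kappa\le\Sigma. \tag{12}$$

From Eq. (7) we have $1\le\zeta\le J_\varepsilon$ and

$$\varepsilon\xi+(1-\varepsilon)\zeta=J+\varepsilon/\lambda\le J+\varepsilon J_\varepsilon=J_\varepsilon.$$

The left side of Eq. (12) is convex in $(\xi,\zeta)$ and increasing in $\xi$. It is therefore enough to check the two endpoints of the segment $\varepsilon\xi+(1-\varepsilon)\zeta=J_\varepsilon$, $1\le\zeta\le J_\varepsilon$.

At $\xi=\zeta=J_\varepsilon$ there is equality, by Eq. (10). At $\zeta=1$, concavity gives $\varepsilon\xi^\gamma+1-\varepsilon\le J_\varepsilon^\gamma=a$, that is, $\xi^\gamma\le1+a$. So Eq. (12) holds provided $\varepsilon^2(1+a)^{2-u}\le\Sigma\,(1-a^{-2})$, which rearranges to

$$(1+a)^{1-u}(a^u-1)\le a-1. \tag{13}$$

There is equality at $u=1$. For $0<u\le1$ the logarithmic derivative of the left side is

$$\frac{\log a}{1-a^{-u}}-\log(1+a)\ge\frac{a\log a}{a-1}-\log(1+a)\ge0,$$

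since $t^{-1}\log(1+t)$ is decreasing. This proves Eq. (13). □

**Proof of Theorem 2.1.** Let $Y_n$ start from $\varphi$, and move by $R$ on $C$ and by $P$ off $C$. With $\ell_n=\#\{i<n:Y_i\in C\}$,

$$f_{n+1}=\mathsf E\big[\varepsilon(1-\varepsilon)^{\ell_n}\mathbb 1_C(Y_n)\big].$$

Define

$$G_n=\frac v{\lambda V(Y_n)}\prod_{i<n}\Big(1-\frac{c\,\mathbb 1_C(Y_i)}{V(Y_i)}\Big),\qquad M_n=\big(\lambda^{n+1}J_\varepsilon^{\ell_n}G_n\big)^{-\kappa/2}.$$

By Eqs. (3) and (6), $M_n^{2/\kappa}$ is a positive supermartingale starting from $V(Y_0)/v$. Since $\kappa<2$, $M_n$ is also a supermartingale, and $\mathsf E[M_n]\le1$.

Let $\beta=\beta_{RT}^{1-u/2}=\lambda^{-\kappa/2}$ and $Z_n=\varepsilon q^{\ell_n/2}G_n^{\kappa/2}\mathbb 1_C(Y_n)$. Eq. (10) shows that $\beta^{n+1}f_{n+1}=\mathsf E[M_nZ_n]$. By the Cauchy–Schwarz inequality,

$$\beta^{2(n+1)}f_{n+1}^2\le\mathsf E[M_n]\,\mathsf E[M_nZ_n^2]\le\mathsf E[M_nZ_n^2]. \tag{14}$$

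Fix a path, and number its visits to $C$ by $j=0,1,\ldots$. Let $g_j$ and $U_j$ be the values of $G_n$ and $G_nV(Y_n)$ at visit $j$. If the visits stop, continue the recursion of Lemma 2.2 with $g_j=0$. These sequences satisfy the hypotheses of that lemma, so $\sum_nZ_n^2\le\Sigma$ on every path.

Thus $B_n=\Sigma-\sum_{i\le n}Z_i^2$ is non-negative and adapted. The process $\sum_{i\le n}M_iZ_i^2+M_nB_n$ starts at $M_0\Sigma$ and has increments $(M_{n+1}-M_n)B_n$, so it is a supermartingale. Hence $\sum_n\mathsf E[M_nZ_n^2]\le\Sigma$, and summing Eq. (14) completes the proof. □

## 3. Bounds on the higher eigenvalues

We regard $P$ as an operator on the Banach space $L^\infty_W$ of complex measurable functions with norm $\sup|f|/W$. This space contains all bounded measurable functions. By Eq. (8), $K$ has norm at most $1/\beta_{RT}$ on it.

We use the following standard fact (see Demuth et al., 2015, Proposition 2.5 and its proof). Suppose that $P$ and $K$ are bounded operators on a Banach space and that $P-K$ has finite rank. Then, for $|z|$ greater than the spectral radius of $K$, the spectrum of $P$ consists of the zeros of

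$$\det\big(I-(P-K)(z-K)^{-1}\big). \tag{15}$$

Each zero is an isolated eigenvalue, and its order is the algebraic multiplicity.

In our case the determinant is $1-H(1/z)$, which recovers the description in Hervé and Ledoux (2024). List the eigenvalues with $|z|>1/\beta_{RT}$ as $z_1,z_2,\ldots$, with multiplicity and in order of decreasing modulus. Since $|H(w)|<1$ for $|w|<1$, they lie in the closed unit disc. We may take $z_1=1$, and this eigenvalue is simple because $H'(1)>0$. Put $\rho_k=|z_k|$, and put $\rho_k=1/\beta_{RT}$ if the list has fewer than $k$ terms. For $0<\theta\le1$ let

$$\mathcal N(\theta)=\#\big\{k:\rho_k\ge\beta_{RT}^{-(1-\theta)}\big\}.$$

When Eq. (2) holds, the same list is obtained on the more usual space $L^\infty_V$. Indeed, since $\lambda\le1/\beta_{RT}$,

$$K^nV\le\lambda^nV+b\sum_{j<n}\lambda^{n-1-j}K^jW\le(1+nb\beta_{RT})\beta_{RT}^{-n}V,$$

so $K$ has spectral radius at most $1/\beta_{RT}$ there too.

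**Theorem 3.1.** *Suppose that Eqs. (1) and (3) hold.*

(i) *For every integer $k\ge\eta$,*

$$\rho_1\rho_2\cdots\rho_k\le\beta_{RT}^{-(k-\sqrt{k\eta})},\qquad\text{and so}\qquad \rho_k\le\beta_{RT}^{-(1-\sqrt{\eta/k})}. \tag{16}$$

(ii) *For every $0<\theta\le1$,*

$$\mathcal N(\theta)\le\eta/\theta^2. \tag{17}$$

(iii) *For every integer $k\ge1/\log\beta_{RT}$,*

$$\rho_1\rho_2\cdots\rho_k\le\beta_{RT}^{-k}\Big[\mathrm e\Big(1+\frac{\varepsilon^2k}{(1-\varepsilon)^2\eta}\Big)\Big]^{1/2}. \tag{18}$$

**Proof.** Let $0<u\le1$ and $\beta=\beta_{RT}^{1-u/2}$. The zeros of $1-H$ in $|w|<\beta_{RT}$ are the points $1/z_i$, and $H(0)=0$. Jensen's formula, the concavity of the logarithm and Parseval's identity give

$$\sum_i\log^+(\beta\rho_i)=\frac1{2\pi}\int_0^{2\pi}\log|1-H(\beta\mathrm e^{\mathrm it})|\,\mathrm dt\le\frac12\log\Big(1+\sum_nf_n^2\beta^{2n}\Big).$$

By Theorem 2.1, for every $k$,

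$$\sum_{i\le k}\log(\beta_{RT}\rho_i)\le\frac{ku}2\log\beta_{RT}+\frac12\log\big(1+\Sigma(u)\big). \tag{19}$$

(i) Applying the Cauchy–Schwarz inequality to the series $a^s-1=\sum_{n\ge1}(s\log a)^n/n!$ gives $(a-1)^2\le(a^u-1)(a^{1/u}-1)$. Hence

$$1+\Sigma(u)\le a^{1/u}=\beta_{RT}^{\eta/u}.$$

The right side of Eq. (19) is therefore at most $\frac12(ku+\eta/u)\log\beta_{RT}$. Now take $u=\sqrt{\eta/k}$.

(ii) Let $k=\mathcal N(\theta)$, which is finite. If $k<\eta$ there is nothing to prove. Otherwise Eq. (16) gives $\theta\le\sqrt{\eta/k}$.

(iii) Take $u=1/(k\log\beta_{RT})$ in Eq. (19), and use $a^u-1\ge u\log a=\eta/k$. □

The combination of Jensen's formula with Parseval's identity is classical (Landau's inequality). Beaucoup et al. (1998) use it for the roots of power series with bounded coefficients. The new ingredient here is Theorem 2.1.

To see what it gains, fix $\lambda$, $b$ and $\theta$, and let $\varepsilon\to0$. Then $\eta$ has a finite limit and $\log\beta_{RT}\sim\varepsilon/\eta$. For each $p>0$, Corollary 4.3 of Demuth et al. (2015) bounds the number of eigenvalues of modulus greater than $s$ by a constant times

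$$s\,\|P-K\|^p\,(s-\|K\|)^{-p-1}.$$

With Eq. (8) this gives a bound of order $\varepsilon^{-1}(\eta/\theta)^{p+1}$. Using the generating function bound of Roberts and Tweedie in Jensen's formula has the same defect. The estimate $|1-H|\le1+H(\beta)$ cannot give a count below $\log2/(\theta\log\beta_{RT})$, which is again of order $1/\varepsilon$. By contrast, the right side of Eq. (17) stays bounded.

## 4. Sharpness of the bounds

All the chains in this section satisfy Eq. (2), and $J$ is always given by Eq. (4). They come from a single construction.

Take a non-empty set $S\subset\mathbb Z_L$, of density $p=|S|/L$. From $t\notin S$ the chain moves to $t+1$. From $t\in S$ it moves to $t+1$ with probability $1-\varepsilon$, and to $1$ with probability $\varepsilon$. This chain is irreducible, and Eq. (1) holds with $C=S$ and $\varphi=\delta_1$.

At $\varepsilon=0$ the eigenvalues are the $L$th roots of unity $\omega$. They are simple, with right eigenvectors $\omega^t$ and left eigenvectors $\omega^{-t}/L$. Put $\hat S(\omega)=L^{-1}\sum_{t\in S}\omega^{-t}$. The eigenvalue $z_\omega$ issuing from $\omega$ has derivative

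$$L^{-1}\sum_{t\in S}\omega^{-t}(\omega-\omega^{t+1})=\omega\big(\hat S(\omega)-p\big)$$

at $\varepsilon=0$. If $\eta\to\eta_0$ as $\varepsilon\to0$, then $\log\beta_{RT}\sim\varepsilon/\eta_0$, and so

$$1+\frac{\log|z_\omega|}{\log\beta_{RT}}\longrightarrow1-\eta_0\big(p-\operatorname{Re}\hat S(\omega)\big). \tag{20}$$

The eigenvalue $z_\omega$ is counted in $\mathcal N(\theta)$ exactly when the left side is at least $\theta$.

**Example 1** (*A single clock*). Let $L\ge2$ and $S=\{0\}$, and take $V(t)=\lambda^{t-L}$ for $1\le t\le L$, with $b=\lambda^{1-L}-\lambda$. The chain is a deterministic cycle, so $\rho_L=1$, and $T$ is $L$ times a geometric$(\varepsilon)$ variable. For each fixed $\varepsilon$ we have $\eta\to L$ as $\lambda\to0$. Thus Eq. (9) is attained in the limit for every $\varepsilon$ and $u$. The example also shows that about $\eta$ eigenvalues can lie on the unit circle, which explains the restriction $k\ge\eta$ in Eq. (16).

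For larger $k/\eta$ we run several clocks with coprime periods, and allow regeneration whenever any of them strikes.

**Theorem 4.1.** *For any $0<\delta<\theta\le1$ there is a finite irreducible chain satisfying Eqs. (1) and (2) for which*

$$\mathcal N(\theta-\delta)\ge(1-\delta)\,\frac{\lfloor1/\theta\rfloor}{\theta}\,\eta.$$

**Proof.** Put $m=\lfloor1/\theta\rfloor$ and $\sigma=1/\theta-m$. By the prime number theorem we can choose distinct primes $n_1,\ldots,n_m\sim n$ as $n\to\infty$. If $\sigma>0$, choose a further prime $n_{m+1}\sim n/\sigma$. Let $L$ be the product of all these primes, and let $S$ consist of the residues divisible by at least one of them. Then

$$\mathbb 1_S(t)=1-\prod_l\big(1-\mathbb 1\{n_l\mid t\}\big).$$

The residues of a uniform $t\in\mathbb Z_L$ modulo the different primes are independent. Hence

$$p=1-\prod_l(1-1/n_l)\sim\frac1{\theta n}.$$

Similarly, if $\omega\ne1$ and $\omega^{n_i}=1$ for some $i\le m$, then

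$$\hat S(\omega)=\frac1{n_i}\prod_{l\ne i}(1-1/n_l)\sim\theta p. \tag{21}$$

The number of such $\omega$ is $\sum_{i\le m}(n_i-1)\sim m/(\theta p)$.

It remains to find a drift function for which $\eta$ is close to $1/p$. Define $D$ on $\mathbb Z_L$ by

$$D(t+1)=D(t)-1+\mathbb 1_S(t)/p,\qquad\min D=0.$$

This is consistent, because the increments sum to zero. Let $V=\lambda^{-D}$. Then $PV=\lambda V$ off $S$, and $PV=(1-\varepsilon)\lambda^{1-1/p}V+\varepsilon V(1)$ on $S$. Take $b=\max_S(PV-\lambda V)$. As $\varepsilon\to0$,

$$\eta\to\eta_0(\lambda)=\frac{\log\big[1+(\lambda^{-1/p}-1)\max_SV\big]}{\log\lambda^{-1}}.$$

As $\lambda\uparrow1$ we have $\max_SV\to1$, and so $\eta_0(\lambda)\to1/p$. The right side of Eq. (20) then tends to $\operatorname{Re}\hat S(\omega)/p$.

In view of Eq. (21), the result follows by choosing first $n$ large, then $\lambda$ close to $1$, and finally $\varepsilon$ small. □

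When $1/\theta$ is an integer this matches Eq. (17), and for other $\theta$ it matches to within a factor $1-\theta$. It follows that $\sqrt{\eta/k}$ in Eq. (16) cannot be multiplied by any constant smaller than one, even if only large values of $k/\eta$ are considered.

The drift function just used varies over $C$. The order $\eta/\theta^2$ remains correct under the additional restriction $V\equiv1$ on $C$, which Roberts and Tweedie (1999, Section 3) impose when comparing bounds.

**Theorem 4.2.** *Let $\theta=(2m)^{-1/2}$, where $m$ is a sufficiently large integer. There is a finite irreducible chain satisfying Eqs. (1) and (2), with $V\equiv1$ on $C$, for which $\mathcal N(\theta)\ge\eta/(14\theta^2)$.*

**Proof.** For a large integer $h$, put $n=h^{m+1}$ and $L=mn$. Take $S=\{0,t_1,\ldots,t_{m-1}\}$, where $t_j=jn+h^j$. Then $p=1/n$. The largest gap $\Delta$ between cyclically consecutive points of $S$ satisfies $\Delta p\to1$ as $h\to\infty$.

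Let $\lambda=1/2$ and $V(t)=\lambda^{-D(t)}$, where now $D(t)=\min\{i\ge0:t+i\in S\}$. Eq. (2) holds with $b=\lambda^{1-\Delta}-\lambda$, and $\eta\to\Delta$ as $\varepsilon\to0$.

Let $\omega$ be a uniformly chosen $L$th root of unity. For a fixed non-zero integer vector $(e_j)$ we have $\sum_je_jt_j\equiv\sum_je_jh^j\not\equiv0\pmod n$ once $h$ is large. The mean of $\omega^{\sum_je_jt_j}$ is then zero. Hence, as $h\to\infty$, the variables $\omega^{t_j}$ converge jointly in law to independent uniform points $\mathrm e^{\mathrm i\psi_j}$ of the circle. The right side of Eq. (20) therefore converges in law to

$$\frac1m\Big(1+\sum_{j<m}\cos\psi_j\Big).$$

By the central limit theorem, the probability that this exceeds $(2m)^{-1/2}$ tends to $1-\Phi(1)>0.15$ as $m\to\infty$, where $\Phi$ is the standard normal distribution function. Choosing $m$ large, then $h$ large, and then $\varepsilon$ small, we obtain

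$$\mathcal N(\theta)\ge0.15\,mn\ge m\eta/7=\eta/(14\theta^2).\qquad\square$$

These results do not determine the exact worst case when $1/\theta$ is not an integer, when $V\equiv1$ on $C$, or when $\varepsilon$ is held fixed and $\theta<1$.

## 5. Applications and extensions

Theorem 3.1 gives a precise sense in which the one-chain regeneration rate governs convergence. Any prescribed fraction, less than one, of the exponent $\log\beta_{RT}$ is achieved by a linear combination of boundedly many consecutive laws.

**Theorem 5.1.** *Suppose that Eqs. (1) and (3) hold, let $\pi$ be the invariant probability measure, and let $0<\theta<1$. There are an integer $k\le\eta/\theta^2$, real numbers $c_0,\ldots,c_{k-1}$ with sum one, and a constant $M<\infty$ such that, in total variation,*

$$\Big\|\sum_{j<k}c_jP^{n+j}(x,\cdot)-\pi\Big\|\le M\,W(x)\,\beta_{RT}^{-(1-\theta)n},\qquad x\in\mathsf X,\ n\ge0.$$

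**Proof.** The invariant measure is $\pi=\sum_{n\ge0}\varphi K^n/\mathsf E_\varphi[T]$, and $\pi(W)<\infty$ by Eq. (8). As the eigenvalue $1$ is simple, its spectral projection is $\mathbb 1\otimes\pi$.

Let $k=\mathcal N(\theta)$, let $\Pi$ be the spectral projection for $z_1,\ldots,z_k$, and put

$$Q(z)=\prod_{i=2}^k\frac{z-z_i}{1-z_i}=\sum_{j<k}c_jz^j.$$

The $c_j$ are real because $H$ has real coefficients, and $Q(1)=1$. Since eigenvalues are listed with algebraic multiplicity, $Q(P)\Pi=\mathbb 1\otimes\pi$. Thus

$$Q(P)P^n-\mathbb 1\otimes\pi=Q(P)P^n(I-\Pi).$$

The spectral radius of $P(I-\Pi)$ is strictly less than $\beta_{RT}^{-(1-\theta)}$, and the result follows on applying this identity to indicator functions. □

The number of terms and the rate are controlled by the drift and minorisation constants alone. The weights, which may be negative, and the constant $M$ depend on the chain, and we give no computable bounds on them.

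Finally, we consider a difficulty raised at the end of Roberts and Tweedie (1999): enlarging $C$ may destroy the common minorisation altogether. For eigenvalue bounds it is enough that $C$ be a finite union of small sets, and the cost is linear in their number.

**Theorem 5.2.** *In place of Eq. (1), suppose that $C$ is the disjoint union of non-empty sets $C_1,\ldots,C_r$, and that $P(x,\cdot)\ge\varepsilon\varphi_i(\cdot)$ on $C_i$ for probability measures $\varphi_i$. Suppose that Eq. (3) holds, with $J$ large enough that $\varphi_i(V)\le\lambda J_\varepsilon$ for every $i$. Define $\eta$ and $\beta_{RT}$ by Eq. (5). Then the spectrum of $P$ on $L_W^\infty$ in $|z|>1/\beta_{RT}$ consists of isolated eigenvalues of finite multiplicity, and*

$$\rho_1\cdots\rho_k\le\beta_{RT}^{-(k-\sqrt{kr\eta})}\quad(k\ge r\eta),\qquad\mathcal N(\theta)\le r\eta/\theta^2\quad(0<\theta\le1).$$

**Proof.** Put $K=P-\varepsilon\sum_i\mathbb 1_{C_i}\otimes\varphi_i$, and $R=K/(1-\varepsilon)$ on $C$. Eq. (6) holds with $c=0$, and so Eq. (8) still holds. The determinant in Eq. (15) is now $\det(I-\mathbf H(1/z))$, where $\mathbf H$ is the $r\times r$ matrix with entries

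$$H_{il}(w)=\sum_{n\ge1}f_{il}(n)w^n,\qquad f_{il}(n)=\varepsilon\,\varphi_iK^{n-1}\mathbb 1_{C_l}.$$

Repeat the proof of Theorem 2.1 from $\varphi_i$, with $c=0$ and $v=\varphi_i(V)$. Now $g_j\le v/\lambda\le J_\varepsilon$, so the conclusion of Lemma 2.2 is immediate from Eq. (10). For $0<u\le1$ and $\beta=\beta_{RT}^{1-u/2}$ we obtain

$$\sum_{l,n}f_{il}(n)^2\beta^{2n}\le\sum_n\Big(\sum_lf_{il}(n)\Big)^2\beta^{2n}\le\Sigma(u).$$

By Hadamard's inequality, $|\det(I-\mathbf H)|^2\le\prod_i\sum_l|\delta_{il}-H_{il}|^2$. By Parseval's identity, each of the $r$ factors has mean at most $1+\Sigma(u)$ on the circle $|w|=\beta$. Jensen's formula therefore gives Eq. (19) with its last term multiplied by $r$. The proof finishes as for Theorem 3.1, with $u=\sqrt{r\eta/k}$. □

The chain in Theorem 4.2 has $\varphi(V)\le\lambda^{1-\Delta}\le\lambda J_\varepsilon$. Taking $r$ disjoint copies of it shows that the order $r\eta/\theta^2$ cannot be improved.
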